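# When Multi-Task Gradient Descent Converges at a Faster Rate: Feedback Transfer between Strongly Convex Tasks with Distinct Optima

Claude

*Autonomous unpublished manuscript*

***Abstract*—Multi-task gradient descent (MTGD) solves several minimization tasks together by mixing their iterates. Existing theorems on its faster convergence require nearby optima, compare two upper bounds on the error, and leave the asymptotic rate unchanged. In this paper, we show that the rate itself can be improved, however distant the optima are. For twice differentiable, smooth and strongly convex tasks, we construct nonnegative symmetric transfer coefficients from the iterates and gradients that MTGD already computes. From every initial point, the convergence factor is then at most a number $\rho_*$ determined by the Hessians at the optima and a sign test on the optima. This number is below the factor $\rho$ of single task gradient descent exactly when no slowest eigenvector is blocked by the test. If no eigenvector is blocked, the convergence is superlinear. For generic tasks, step sizes below the inverse smoothness constant and sufficiently weak transfer, we prove that no transfer rule has a smaller worst-case factor, and that schedules fixed in advance almost never beat $\rho$. A closed-form rule and extensions to other kinds of transfer are also given. All rates are asymptotic.**

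***Index Terms*—Multi-Task Optimization, Gradient Descent, Feedback Transfer, Superlinear Convergence**

## I. Introduction

Optimization problems often come in families, and it is natural to let the solvers of related problems exchange information. Evolutionary multitasking is built on this idea [1], [2]. Its basic theoretical question is whether the exchange makes a solver provably faster.

In [3], Bai, Lin, Gupta and Ong study this question for multi-task gradient descent (MTGD), in which each task averages its iterate with those of the others while taking a gradient step. Their main theorem uses the fact that symmetric transfer can reduce the spectral radius of the iteration. When the optima are close relative to the initial gradient, this gives a smaller error bound at the time $T_0$ at which transfer stops. In [4], the theorem is extended to feature-wise coefficients. In [5], a diffusion form of the iteration is used to design a multifactorial evolutionary algorithm. With constant coefficients, MTGD is decentralized gradient descent, whose limit is biased when the optima differ [6], [7]. In [8], updates are mixed in place of iterates, which keeps the individual solutions and reduces stochastic noise for similar agents.

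The theorems of [3] and [4] leave three gaps. A smaller upper bound does not imply a smaller error (see Section II-B). The optima must be close. Finally, the gain is at most a constant factor, because the iteration is plain gradient descent after $T_0$. We know of no earlier result in which MTGD reaches distinct optima at a better asymptotic rate than gradient descent.

We treat the transfer coefficients as nonnegative control inputs. Near the solution, a transfer from task $j$ pushes task $i$ in the direction $\theta_j^*-\theta_i^*$. Pushes of vanishing size can cancel a slow component of the error if they are available with both signs along that component. Our contributions are as follows.

1) For smooth, strongly convex, twice differentiable tasks, we give a transfer rule with convergence factor at most $\rho_*$, defined in (7), from every initial point. It needs no extra gradients and no information on the optima, and it allows step sizes $\alpha<2/L$ in place of $\alpha<1/(2L)$. If $\rho_*<\rho$, $\alpha<1/L$ and the Hessians are continuous, the ratio of the *actual* errors of MTGD and gradient descent decays exponentially from almost every initial point (Theorem 2).

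2) For generic tasks, $\alpha<1/L$ and sufficiently weak transfer, $\rho_*$ is the best worst-case factor, even among rules that know the objectives. With continuous Hessians, feedback is necessary for any improvement of the factor on a set of positive measure (Theorem 3).

3) For $\alpha\le1/(2L)$ and distinct optima, a closed-form rule already has a factor below $\rho$ whenever $\rho_*<\rho$ (Theorem 4). The bound in 1) also extends to feature-wise, asymmetric and signed transfer (Corollary 1).

Several ingredients are borrowed. Eigenvector sign tests for known linear systems with nonnegative inputs go back to [9], [10]; see [11] for stabilizability. Our sign condition is that of an expansive motion in rigidity theory [12]. The curvature estimate is a projected secant update, analyzed as in quasi-Newton methods [13], [14] and adaptive control [15]. The lower bounds use the invariant cones of stable manifold theory. The main new step is to attain the factor of the sign test for unknown nonlinear tasks, although the curvature estimate need not converge to the Hessian.

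Section II recalls the two iterations. Section III presents the transfer rule, its convergence, the main theorem and its optimality. Section IV treats other transfer mechanisms, Section V gives examples, and Section VI concludes.

## II. Preliminary

This section collects the facts on gradient descent and MTGD that are used later.

### A. Gradient Descent Iteration

There are $T\ge2$ tasks. Throughout, each $f_i:\mathbb R^d\to\mathbb R$ is twice differentiable with $\xi I\preceq\nabla^2f_i\preceq LI$, where $\xi>0$. Its minimizer is $\theta_i^*$, and $H_i=\nabla^2f_i(\theta_i^*)$. The step size satisfies $0<\alpha<2/L$.

Stack the variables into $\Theta\in\mathbb R^{dT}$ and put $\tilde\Theta=\Theta-\Theta^*$ and $F(\Theta)=\sum_if_i(\theta_i)$. Define

$$p(\Theta)=\alpha\nabla F(\Theta),\quad K=\alpha\,\mathrm{diag}\{H_i\},\quad A=I-K,\quad \rho=\|A\|.$$

Unmarked norms are Euclidean or spectral. We have

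$$\alpha\xi\|\tilde\Theta\|\le\|p(\Theta)\|\le2\|\tilde\Theta\|,\qquad p(\Theta)=K\tilde\Theta+o(\|\tilde\Theta\|).\tag{1}$$

Let $q=\max\{|1-\alpha\xi|,|1-\alpha L|\}$, so that $\rho\le q<1$. If $\Theta^+=\Theta-p(\Theta)+u$, integrating the Hessian along segments gives

$$\|\tilde\Theta^+\|\le q\|\tilde\Theta\|+\|u\|,\qquad\|p(\Theta^+)\|\le q\|p(\Theta)\|+2\|u\|.\tag{2}$$

Single task gradient descent is $\Theta_{\rm s}^{t+1}=\Theta_{\rm s}^t-p(\Theta_{\rm s}^t)$. It always uses the same step size and initial point as MTGD.

The *convergence factor* of a sequence is $\limsup_t\|\tilde\Theta^t\|^{1/t}$. The convergence is *superlinear* if the factor is zero. "Almost every" refers to Lebesgue measure on $\mathbb R^{dT}$.

### B. Multi-Task Gradient Descent

The MTGD iteration of [3] is

$$\theta_i^{t+1}=\sum_{j=1}^Tm_{ij}^t\theta_j^t-\alpha\nabla f_i(\theta_i^t).\tag{3}$$

Transfer takes place along the edges of a fixed undirected graph with nonempty edge set $\mathcal E$. We call $M^t=(m_{ij}^t)$ *admissible with budget* $\bar m\in(0,1/2]$ if its off-diagonal entries vanish outside $\mathcal E$ and

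$$m_{ij}^t=m_{ji}^t\ge0,\qquad\sum_jm_{ij}^t=1,\qquad m_{ii}^t\ge1-\bar m.\tag{4}$$

Then $\|M^t-I\|\le2\bar m$. Theorem 2 of [3] uses (4) with $\bar m=1/2$, together with $M^t=I$ for $t>T_0$.

The following example shows why actual errors must be compared. Let $f_1=0.05\theta^2$, $f_2=0.2\theta^2$, $\alpha=1$, $\Theta^0=(0,1)$, and $m_{12}^t=1/4$ for $t\le T_0=1$. The optima coincide and transfer lowers the spectral radius from $0.9$ to about $0.79$, so the bound of [3] improves. However, $\theta_1^t=0.25\cdot0.9^{t-2}$ for $t\ge2$, whereas $\|\tilde\Theta_{\rm s}^t\|=0.6^t$.

## III. Multi-Task Iteration with Feedback Transfer

We first define the target factor and the transfer rule. We then prove convergence, faster convergence and optimality, in that order.

### A. Notations

Let $w^t\in\mathbb R^{\mathcal E}$ list the coefficients $m_{ij}^t$ on the edges. Let $R(\Theta)$ be the $dT\times|\mathcal E|$ matrix whose column for $\{i,j\}$ has $\theta_j-\theta_i$ in block $i$, $\theta_i-\theta_j$ in block $j$, and zeros elsewhere. With $p^t=p(\Theta^t)$ and $R^t=R(\Theta^t)$, iteration (3) becomes

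$$\Theta^{t+1}=\Theta^t-p^t+u^t,\qquad u^t=R^tw^t.\tag{5}$$

Put $R^*=R(\Theta^*)$. Inequalities for vectors are entrywise. An eigenvector $V=(v_1,\dots,v_T)$ of $A$ is *blocked* if $R^{*\top}V\ge0$, that is,

$$\langle v_i-v_j,\ \theta_j^*-\theta_i^*\rangle\ge0\quad\text{for all }\{i,j\}\in\mathcal E.\tag{6}$$

To first order, no transfer can decrease $\langle V,\tilde\Theta\rangle$ for such a $V$. Define

$$\rho_*=\max\{|\lambda|:\ A\text{ has a blocked eigenvector with eigenvalue }\lambda\},\tag{7}$$

with $\rho_*=0$ if there is none. Thus $\rho_*\le\rho$, and scaling up the distances between the optima does not change $\rho_*$.

We call the tasks *generic* if the eigenvalues of $A$ are simple and no eigenvector of $H_i$ is orthogonal to $\theta_j^*-\theta_i^*$ for any neighbor $j$ of any task $i$.

### B. Calculating the Transfer Coefficients

Algorithm 1 works in epochs. In the first half of an epoch it applies transfers planned from an estimate $B$ of $K$. In the second half it applies none. The epochs grow as the observed prediction errors become small.

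Let $\Pi$ be the Frobenius projection onto the symmetric matrices with $0\preceq B\preceq2I$, a convex set containing $K$. Quotients with $\nu_t=0$ are read as zero.

---

**Algorithm 1** MTGD with Feedback Transfer

**Input:** $\Theta^0$, $\alpha$, $\bar m$. Set $B^0=0$, $t_0=0$, $S_0=1$. For $k=0,1,\dots$:

1. Set $\tau_k=\big(S_k/(t_k+1)\big)^{1/8}$, $N_k=1+\lfloor\sqrt{\ln(1/\tau_k)}\rfloor$ and $t_{k+1}=t_k+2N_k$.

2. With $B=B^{t_k}$, $R=R^{t_k}$, $N=N_k$ and $\tau=\tau_k$, solve the nonnegative least squares problem
$$\min_{\omega^0,\dots,\omega^{N-1}\ge0}\|y^N\|^2+\tau^2\sum_{s<N}\|\omega^s\|^2,\qquad y^0=p^{t_k},\quad y^{s+1}=(I-B)y^s+BR\,\omega^s.\tag{8}$$

3. If $\max_s\|\omega^s\|_1\le\bar m/(k+1)$, *accept* the plan and set $w^{t_k+s}=\omega^s$ for $s<N$. Every other $w^t$ in the epoch is zero.

4. For $t=t_k,\dots,t_{k+1}-1$, perform (5) and set
$$h^t=\Theta^{t+1}-\Theta^t,\quad\nu_t=\|p^t\|+\|u^t\|,\quad\zeta^t=p^{t+1}-p^t-B^th^t,$$
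$$B^{t+1}=\Pi\Big(B^t+\frac{\zeta^th^{t\top}+h^t\zeta^{t\top}}{2\nu_t^2}\Big),\qquad\delta_t=\frac{\|\zeta^t\|}{\nu_t}+\|R^{t+1}-R^t\|.$$

5. Set $\Delta_k=\sum_{t=t_k}^{t_{k+1}-1}\delta_t$ and $S_{k+1}=S_k+\min\{1,\Delta_k\}$.

---

Since $1\le S_k\le t_k+1$, we have $(t_k+1)^{-1/8}\le\tau_k\le1$. Step 3 makes the coefficients admissible with budget $\bar m$. Each iteration uses one gradient per task, and the estimate $B^t$ affects the iterates only through the scalars $m_{ij}^t$.

### C. Convergence Analysis

The first result shows that the iterates converge and that the prediction errors vanish on average.

**Theorem 1.** *Under Algorithm 1, from every initial point, $\Theta^t\to\Theta^*$ and $S_k=o(t_k)$. In particular, $\tau_k\to0$ and $N_k\to\infty$.*

*Proof.* Step 3 gives $w^t\to0$. Since $R(\Theta)$ is linear in $\Theta$, (2) yields
$$\|\tilde\Theta^{t+1}\|\le(q+o(1))\|\tilde\Theta^t\|+o(1).$$
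Hence $\Theta^t\to\Theta^*$ and $R^t\to R^*$.

Let $z^t=p^{t+1}-p^t-Kh^t$. By (1) and $\|h^t\|\le\nu_t$,
$$\|z^t\|=o(\|\tilde\Theta^t\|+\|\tilde\Theta^{t+1}\|)=o(\nu_t).$$
Put $E^t=B^t-K$, so that $E^th^t=z^t-\zeta^t$. The matrix added to $B^t$ in Step 4 has Frobenius norm at most $\|\zeta^t\|/\nu_t$. As $\Pi$ is nonexpansive,

$$\|B^{t+1}-B^t\|\le\|\zeta^t\|/\nu_t\tag{9}$$

and

$$\|E^{t+1}\|_F^2\le\|E^t\|_F^2+\frac{2\langle\zeta^t,z^t\rangle-\|\zeta^t\|^2}{\nu_t^2}\le\|E^t\|_F^2-\frac{\|\zeta^t\|^2}{2\nu_t^2}+\frac{2\|z^t\|^2}{\nu_t^2}.$$

Summation gives $\sum_{s<t}\|\zeta^s\|^2/\nu_s^2=o(t)$. The Cauchy–Schwarz inequality and $R^t\to R^*$ then give $\sum_{s<t}\delta_s=o(t)$. Therefore $S_k=o(t_k)$. □

### D. Faster Convergence under Symmetric Transfer

Two lemmas prepare the main theorem. The first says that gradient descent is already fast whenever its next few gradients show no use for transfer.

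**Lemma 1.** *For every $r>\rho_*$ there are $n\ge1$ and $\gamma>0$ with the following property. Let $p^0,\dots,p^n$ be the values of $p$ at consecutive gradient descent iterates. If $\|p^0\|\le\gamma$, and a matrix $R$ satisfies $\|R-R^*\|\le\gamma$ and*
$$R^\top(p^s-p^{s+1})\ge-\gamma\|p^0\|\qquad(0\le s<n),$$
*then $\|p^1\|\le r\|p^0\|$.*

*Proof.* Otherwise there is a counterexample for each $n$ with $\gamma=1/n$, and it has $p^0\ne0$. Along a subsequence, $p^0/\|p^0\|$ tends to a unit vector $z$. By (1), a gradient step maps $p$ to $Ap+o(\|p\|)$, so $p^s/\|p^0\|\to A^sz$ for each fixed $s$. Thus
$$\|Az\|\ge r,\qquad R^{*\top}KA^sz\ge0\quad\text{for all }s\ge0.$$

Let $\lambda\ge r$ be the largest modulus of an eigenvalue of $A$ on whose eigenspace $z$ has a nonzero component. Let $z_\pm$ be the components for $\pm\lambda$. Dividing by $\lambda^s$ and taking limits along even and odd $s$ gives $R^{*\top}K(z_+\pm z_-)\ge0$.

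If $z_+\ne0$, adding the two inequalities shows that $z_+$ is blocked. If $z_+=0$, then $z_-$ is blocked. In either case $\lambda\le\rho_*$, a contradiction. □

The second lemma bounds the error from below. Suppose $\alpha<1/L$, so that $A\succ0$. Let $Q$ be the orthogonal projection onto the eigenspace of $\rho$, and put
$$Q^\perp=I-Q,\qquad\rho'=\|AQ^\perp\|,\qquad\eta_0=(\rho-\rho')/4>0.$$
If $\|x^+-Ax\|\le\eta\|x\|$ with $\eta\le\eta_0$, and $\|Qx\|\ge\|Q^\perp x\|$, then $\|x\|\le2\|Qx\|$ gives

$$\|Qx^+\|\ge(\rho-2\eta)\|Qx\|\ge(\rho'+2\eta)\|Qx\|\ge\|Q^\perp x^+\|.\tag{10}$$

**Lemma 2.** *Let $\alpha<1/L$ and let the Hessians be continuous. Fix admissible matrices $M^t\to I$ with budget $\bar m<(1-\alpha L)/2$. Then (3) has factor at least $\rho$ for almost every $\Theta^0$. Moreover, $\liminf_t\|\tilde\Theta_{\rm s}^t\|^{1/t}\ge\rho$ for almost every $\Theta^0$.*

*Proof.* There are a ball $U$ around $\Theta^*$ and a time $n_0$ such that the difference $x^t$ of two trajectories in $U$ satisfies $\|x^{t+1}-Ax^t\|\le\eta_t\|x^t\|$ with $\eta_t\le\eta_0$ for $t\ge n_0$. If both trajectories converge to $\Theta^*$, we can take $\eta_t\to0$.

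For $n\ge n_0$, let $Z_n$ be the set of states at time $n$ whose trajectories stay in $U$ and have factor below $\rho$. The difference $x$ of two distinct points of $Z_n$ satisfies $\|Qx\|<\|Q^\perp x\|$. Otherwise (10) would give $\liminf_t\|x^t\|^{1/t}\ge\rho$. Thus $Z_n$ is a Lipschitz graph over a subset of a proper subspace, and it has measure zero.

Each step of (3) is the identity plus a map with Lipschitz constant at most $2\bar m+\alpha L<1$, so it has a Lipschitz inverse. The initial points leading to some $Z_n$ therefore form a null set. This proves the first claim.

For gradient descent, take $x^t=\tilde\Theta_{\rm s}^t$. If $\|Qx^t\|\le\|Q^\perp x^t\|$ for all large $t$, then $\|Q^\perp x^{t+1}\|\le(\rho'+2\eta_t)\|Q^\perp x^t\|$, and the factor is at most $\rho'$. By the first claim this happens only on a null set. Off that set, (10) applies at all large times with $Qx^t\ne0$, which proves the second claim. □

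**Theorem 2.** *Run Algorithm 1 with any budget $\bar m\in(0,1/2]$ and any step size $0<\alpha<2/L$.*

*(a) From every initial point,*
$$\limsup_{t\to\infty}\|\tilde\Theta^t\|^{1/t}\le\rho_*.$$
*In particular, the convergence is superlinear if no eigenvector is blocked.*

*(b) Suppose that $\rho_*<\rho$, that $\alpha<1/L$, and that the Hessians are continuous. Then for almost every $\Theta^0$,*
$$\limsup_{t\to\infty}\big(\|\tilde\Theta^t\|/\|\tilde\Theta_{\rm s}^t\|\big)^{1/t}\le\rho_*/\rho<1.$$

*(c) In addition to the assumptions of (b), let the Hessians be Hölder continuous at the optima, and switch transfer off for $t>T_0$. For almost every $\Theta^0$ and every $r\in(\rho_*,\rho)$, there is a constant $C$ independent of $T_0$ such that*
$$\|\tilde\Theta^t\|\le C(r/\rho)^{T_0}\|\tilde\Theta_{\rm s}^t\|\qquad\text{for all }t\ge T_0.$$

*Proof.* Fix $r\in(\rho_*,1)$ and take $n,\gamma$ from Lemma 1. Let $\bar R\ge1$ bound all $\|R^t\|$, and put $g_k=\|p^{t_k}\|$. If some $g_k$ is zero, the iterates stay at $\Theta^*$, so assume that all are positive.

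We consider a large $k$ and drop this index. By Theorem 1 and the choice of $N$, we have $N\to\infty$ and $\tau=o(c^N)$ for every $c>0$.

*Step 1: Bounds within an epoch.* Since $\|I-B\|\le1$, the zero plan has cost at most $g^2$ in (8). Hence $\|\omega^s\|\le g/\tau$ and $\|u^t\|\le\bar Rg/\tau$. By (2), throughout the epoch,

$$\|p^t\|\le3N\bar Rg/\tau,\qquad\nu_t\le4N\bar Rg/\tau.\tag{11}$$

The first bound also holds at $t=t_{k+1}$.

*Step 2: Optimality of the plan.* Continue the recursion in (8) up to $y^{2N}$ with $\omega^s=0$ for $s\ge N$. Thus $y^{N+j}=(I-B)^jy^N$. Because $B$ is symmetric, half the gradient of the cost with respect to $\omega^s$, for $s<N$, is
$$R^\top B(I-B)^{N-1-s}y^N+\tau^2\omega^s.$$
At the minimizer, this vector is nonnegative and orthogonal to $\omega^s$. Nonnegativity gives

$$R^\top(y^{N+j}-y^{N+j+1})\ge-\tau g\qquad(0\le j<N).\tag{12}$$

Orthogonality gives

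$$\|y^N\|^2=\langle y^N,(I-B)^Ny^0\rangle-\tau^2\sum_s\|\omega^s\|^2\le\|y^{2N}\|\,g.\tag{13}$$

So the optimality conditions for the first half of the epoch are statements about the predicted second half. The algorithm runs that half, and the model needs to be accurate only along the trajectory.

*Step 3: Accepted epochs with $\Delta\le\tau^3$.* For $t=t_k+s$, the definition of $\zeta^t$ gives
$$p^{t+1}=(I-B)p^t+BR\omega^s+B(R^t-R)\omega^s+(B^t-B)h^t+\zeta^t.$$
By (9) and (11), the last three terms have total norm at most $\Delta(2\|\omega^s\|+\nu_t)\le6N\bar R\Delta g/\tau$. For large $k$ it follows that

$$\|p^{t_k+s}-y^s\|\le12N^2\bar R\tau^2g\le\tau g\qquad(0\le s\le2N).\tag{14}$$

Put $a_j=\|p^{t_k+N+j}\|/g$ for $0\le j\le N$. The second half has no transfer, so $a_j$ is nonincreasing. From (12)–(14),

$$R^\top(p^{t_k+N+j}-p^{t_k+N+j+1})\ge-3\bar R\tau g\quad(j<N),\qquad a_0\le\tau+\sqrt{a_N+\tau}.\tag{15}$$

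Let $C_0=\max\{1,3\bar R/\gamma\}$. If $a_N\le C_0\tau$, then $a_N\le r^{2N}$ for large $k$.

Otherwise every $a_j$ exceeds $C_0\tau$. By (15) and Theorem 1, Lemma 1 then applies starting at each $j\le N-n$, so $a_N\le r^{N-n}a_0$. Also $\tau\le\min\{1,a_N\}$, so (15) gives $a_0\le3\sqrt{a_N}$. Together these yield $a_N\le9r^{2N-2n}$.

In both cases, $g_{k+1}\le C_1r^{2N}g_k$ with $C_1=9r^{-2n}$.

*Step 4: All epochs.* If $\Delta>\tau^3$, then $\tau^{-4}\min\{1,\Delta\}\ge1/\tau$. For large $k$, (11) gives $g_{k+1}\le r^{2N}e^{1/\tau}g_k$. Hence every sufficiently late accepted epoch satisfies

$$g_{k+1}\le C_1r^{2N_k}\exp\big(\tau_k^{-4}(S_{k+1}-S_k)\big)\,g_k.\tag{16}$$

Since $S_{l+1}\le2S_l$, Theorem 1 gives
$$\sum_{l<k}\tau_l^{-4}(S_{l+1}-S_l)\le\sqrt{t_k}\sum_{l<k}\frac{S_{l+1}-S_l}{\sqrt{S_l}}\le3\sqrt{t_kS_k}=o(t_k).$$
Also $k=o(t_k)$, because $N_k\to\infty$. Consequently, if (16) holds for all large $k$, then

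$$g_k\le r^{t_k}e^{o(t_k)}.\tag{17}$$

First choose $r\in(q,1)$. Rejected epochs then satisfy (16) too, by (2), so $g_k$ decays exponentially in $t_k$. As $\|\omega^s\|_1\le\sqrt{|\mathcal E|}\,(t_k+1)^{1/8}g_k$, only finitely many plans are rejected. Therefore (17) holds for every $r\in(\rho_*,1)$.

Inside an epoch, (11) loses only a polynomial factor in $t_k$, and $N_k=o(t_k)$. With (1), this proves (a). Part (b) follows from (a) and Lemma 2.

*Step 5: Switching transfer off.* Under (c), there are $C_2,\kappa>0$ with $\|p(\Theta)-K\tilde\Theta\|\le C_2\|\tilde\Theta\|^{1+\kappa}$ for all $\Theta$. Along gradient descent, the relative remainders $\eta_t=C_2\|\tilde\Theta^t\|^\kappa$ are therefore summable, uniformly over bounded sets of starting points.

It follows that $s$ gradient steps multiply the error by at most $\prod_{t<s}(\rho+\eta_t)\le C_3\rho^s$. The iterates up to time $T_0+1$ obey (a), so $\|\tilde\Theta^t\|\le C_4r^{T_0}\rho^{t-T_0}$ for $t\ge T_0$.

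For almost every $\Theta^0$, the proof of Lemma 2 shows that (10) applies to $\tilde\Theta_{\rm s}^t\ne0$ at all large times. Summability then gives $\|\tilde\Theta_{\rm s}^t\|\ge c\rho^t$ for all $t$, with some $c>0$. Dividing the two bounds proves (c). □

**Remark 1.** The coefficients in (c) are nonnegative, symmetric and normalized, have $m_{ii}^t\ge1/2$, and give no transfer after $T_0$, as required in [3]. For large $T_0$, the actual error is below that of gradient descent at every time from $T_0$ on, with no condition on the distance between the optima.

**Remark 2.** If all optima coincide, then $R^*=0$ and $\rho_*=\rho$, so Theorem 2 gives no gain. In that case constant transfer causes no bias, and the spectral argument of [3] is the relevant one. Since (a) holds from every initial point, Algorithm 1 can also be started after any finite transfer phase of that kind.

### E. Optimality of the Convergence Factor

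We now show that feedback is needed and that $\rho_*$ cannot be lowered. Parts (b) and (c) below allow coefficients chosen with full knowledge of the objectives and the initial point.

**Theorem 3.** *Let $\alpha<1/L$.*

*(a) Suppose that adjacent tasks have distinct optima and that the Hessians are continuous. Any admissible schedule fixed in advance, with budget $\bar m<(1-\alpha L)/2$, has factor at least $\rho$ for almost every $\Theta^0$.*

*(b) For generic tasks, there are $\bar m_0>0$ and a nonempty open set of initial points from which every admissible sequence with budget $\bar m_0$ has factor at least $\rho_*$. Hence, for every budget $\bar m\le\bar m_0$,*
$$\min_{\text{transfer rules}}\ \sup_{\Theta^0}\ \limsup_{t\to\infty}\|\tilde\Theta^t\|^{1/t}=\rho_*.$$

*(c) If the tasks are generic, each $f_i$ is a sum of functions of single coordinates, the graph is complete and $\alpha<1/(2L)$, then (b) holds with $\bar m_0=1/2$.*

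*Proof.* A trajectory that does not converge to $\Theta^*$ has factor at least one, so only trajectories converging to $\Theta^*$ matter.

(a) If there is such a trajectory, then $u^t\to0$ along it. The identity
$$\langle\Theta^t,u^t\rangle=-\sum_{\{i,j\}\in\mathcal E}m_{ij}^t\|\theta_i^t-\theta_j^t\|^2$$
forces $M^t\to I$. Lemma 2 applies.

(b) We may assume $\rho_*>0$. By genericity, the blocked unit eigenvector for $\rho_*$ is supported on one block $i$. Its entry $v$ in that block satisfies $\langle v,\theta_j^*-\theta_i^*\rangle>0$ for all neighbors $j$.

Choose $c\in(0,1/2]$ and a ball $U$ around $\Theta^*$ on which $\langle v,\theta_j-\theta_i\rangle\ge2c\|\theta_j-\theta_i\|$ for these $j$. On $U$, block $i$ of any transfer term satisfies $\langle v,u_i\rangle\ge2c\|u_i\|$.

Let $Q_+$ and $Q_-$ project onto the eigenspaces of $A_i=I-\alpha H_i$ with eigenvalues above and below $\rho_*$, respectively. Define
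$$\varphi(x)=\langle v,x\rangle+c\|Q_+x\|-c\|Q_-x\|,\qquad\psi(x)=\|Q_+x\|+\|Q_-x\|.$$
The function $\varphi$ is 2-Lipschitz, $\varphi(x+u_i)\ge\varphi(x)$, and $\|x\|\le|\varphi(x)|+2\psi(x)$. Since $A_i\succ0$, there is $\chi>0$ with $\varphi(A_ix)\ge\rho_*\varphi(x)+\chi\psi(x)$.

The error $x^t=\theta_i^t-\theta_i^*$ satisfies $\|x^{t+1}-A_ix^t-u_i^t\|\le\eta_t\|x^t\|$, where $\eta_t\to0$ as $x^t\to0$. Shrink $U$ so that $4\eta_t\le\min\{\chi,\rho_*\}$ on it. If $\Theta^t\in U$ and $\varphi(x^t)>0$, then
$$\varphi(x^{t+1})\ge(\rho_*-2\eta_t)\varphi(x^t)+(\chi-4\eta_t)\psi(x^t)\ge(\rho_*-2\eta_t)\varphi(x^t)>0.$$

Let $\ell$ be the radius of $U$, and take $\bar m_0$ with $2\bar m_0(\|\Theta^*\|+\ell)\le(1-q)\ell$. By (2), trajectories cannot leave $U$. Every start in the interior of $U$ with $\varphi(x^0)>0$ therefore has factor at least $\rho_*$. Theorem 2(a) gives the equality.

(c) Now $v$ is a signed coordinate vector. Put $x_j^t=\langle v,\theta_j^t-\theta_i^*\rangle$ and $x_j^*=\langle v,\theta_j^*-\theta_i^*\rangle$, so that $x_i^*=0$ and $x_j^*>0$ for $j\ne i$. By separability, $\langle v,\nabla f_j(\theta_j^t)\rangle=\mu_j^t(x_j^t-x_j^*)$ with $\mu_j^t\in[\xi,L]$. Hence
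$$x_j^{t+1}=(m_{jj}^t-\alpha\mu_j^t)x_j^t+\sum_{l\ne j}m_{jl}^tx_l^t+\alpha\mu_j^tx_j^*.$$
If all $x_j^0$ are positive, they stay positive. On a trajectory converging to $\Theta^*$, eventually $x_l^t>x_i^t$ for all $l\ne i$. From then on $x_i^{t+1}\ge(1-\alpha\mu_i^t)x_i^t$, and $1-\alpha\mu_i^t\to\rho_*$. □

## IV. Other Transfer Mechanisms

### A. A Closed-Form Transfer Coefficient

A strict improvement of the factor needs neither memory nor a curvature estimate. Let $D$ be the largest degree of the graph, let $0<\beta\le1/6$, and write $[a]_+=\max\{a,0\}$. On each edge set

$$m_{ij}^t=\frac1D\min\left\{\bar m,\ \frac{\alpha\beta\,[\langle\nabla f_i(\theta_i^t)-\nabla f_j(\theta_j^t),\ \theta_i^t-\theta_j^t\rangle]_+}{2\|\theta_i^t-\theta_j^t\|^2}\right\},\tag{18}$$

with $m_{ij}^t=0$ if $\theta_i^t=\theta_j^t$. This rule is admissible and costs $O(d)$ operations per edge. It transfers exactly when transfer lowers $F$ to first order.

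**Theorem 4.** *Let $\alpha\le1/(2L)$ and let adjacent tasks have distinct optima. Under (18):*

*(a) the factor is at most $\rho$ from every initial point;*

*(b) if $\rho_*<\rho$, there is $\rho_1<\rho$ such that the factor is at most $\rho_1$ from every initial point;*

*(c) if $\rho$ is a simple eigenvalue of $A$, its eigenvector $V$ satisfies $R^{*\top}V\ne0$, and $\beta<\eta_0$, the factor is below $\rho$ on a nonempty open set of initial points.*

*Proof.* Let $\hat r_e$ be the nonzero columns of $R(\Theta)$, normalized to unit length. The transfer term is $u=\sum_ec_e\hat r_e$ with $0\le c_e\le(\beta/D)[-\langle p,\hat r_e\rangle]_+$. The Cauchy–Schwarz inequality in each block gives

$$\|u\|^2\le D\sum_ec_e^2\le-\beta\langle p,u\rangle.\tag{19}$$

By smoothness and (19),
$$\alpha F(\Theta^+)-\alpha F(\Theta)\le\langle p,u-p\rangle+\tfrac14\|u-p\|^2\le-\tfrac12\|p\|^2.$$
So $F$ decreases and $\Theta^t\to\Theta^*$. Near $\Theta^*$ the cap $\bar m$ is inactive, and $\tilde\Theta^+=\Psi(\tilde\Theta)+o(\|\tilde\Theta\|)$, where
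$$\Psi(x)=Ax+u(x),\qquad u(x)=\frac\beta D\sum_e[-\langle Kx,\hat r_e^*\rangle]_+\hat r_e^*,$$
and $\hat r_e^*$ are the normalized columns of $R^*$.

Put $\|x\|_K^2=\langle x,Kx\rangle$ and $\sigma(x)=\rho^2\|x\|_K^2-\|Ax\|_K^2$. Comparing eigenvalues gives $\sigma(x)\ge\|(\rho I-A)Kx\|^2$. Using $K\preceq I$, $\rho\ge1/2$, and (19) with $p=Kx$, we obtain

$$\begin{aligned}\|\Psi(x)\|_K^2&\le\rho^2\|x\|_K^2-\sigma+2\rho\langle Kx,u\rangle+2\sqrt\sigma\,\|u\|+\|u\|^2\\&\le\rho^2\|x\|_K^2-\tfrac12\sigma+\langle Kx,u\rangle+3\|u\|^2\\&\le\rho^2\|x\|_K^2-\tfrac12\sigma+\tfrac12\langle Kx,u\rangle.\end{aligned}$$

The last two terms are nonpositive, which proves (a). For $x\ne0$, both vanish only if $x$ is a blocked eigenvector for $\rho$. If there is none, homogeneity and compactness of the unit sphere prove (b).

For (c), normalize $V$ and choose its sign so that it is not blocked. The closed cone $\mathcal C=\{x:\langle V,x\rangle\ge\|Q^\perp x\|\}$ contains no blocked eigenvector for $\rho$. Hence $\|\Psi(x)\|_K\le\rho_1\|x\|_K$ on $\mathcal C$ for some $\rho_1<\rho$.

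By (19), $\|u(x)\|\le\beta\|x\|$. Since $\beta<\eta_0$, the estimate (10), with $\langle V,x\rangle$ in place of $\|Qx\|$, shows that small errors in $\mathcal C$ are mapped into $\mathcal C$. Sublevel sets of $F$ are invariant. So every start sufficiently near $\Theta^*$ with $\tilde\Theta^0\in\mathcal C$ has factor at most $\rho_1$. □

### B. Feature-Wise, Signed and Asymmetric Transfer

Algorithm 1 adapts to other kinds of transfer by changing the columns of $R$.

**Corollary 1.** *Let $0<\alpha<2/L$. The following hold from every initial point.*

*(a) With nonnegative symmetric coefficients chosen separately for each coordinate, as in [4], the bound of Theorem 2(a) is attainable with a smaller set of blocked eigenvectors: those for which every coordinatewise product in (6) is nonnegative.*

*(b) With symmetric coefficients of either sign, superlinear convergence is attainable for all generic tasks on graphs without isolated vertices.*

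*(c) With nonnegative coefficients that need not be symmetric, all tasks can simultaneously attain their own bounds $\limsup_t\|\theta_i^t-\theta_i^*\|^{1/t}\le\rho_{*,i}$. Here $\rho_{*,i}$ is defined as in (7) from the eigenvectors $v$ of $I-\alpha H_i$ with $\langle v,\theta_j^*-\theta_i^*\rangle\ge0$ for all neighbors $j$.*

*Proof.* Convergence in Theorem 1 uses only that $w^t\to0$ and that the columns of $R(\Theta)$ are linear in $\Theta$. The rest of that proof, Lemma 1 and Theorem 2(a) use only (1), (2), (5) and $R^t\to R^*$.

For (a), split each column of $R$ into its $d$ coordinate parts. For (b), replace $R$ by $[R,-R]$. A blocked eigenvector must then satisfy $R^{*\top}V=0$, which the assumptions exclude. For (c), let each task run its own copy of Algorithm 1 on $f_i$, with columns $\theta_j^t-\theta_i^t$. □

## V. Examples

We evaluate the sign test on three families of tasks, with $\alpha<1/L$.

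### A. Three Tasks on a Line

Take scalar quadratics with optima $-b,0,b$ and curvatures $L,\xi,L$, where $b>0$ and $\xi<L$, on the complete graph. The slow task can be pulled both ways, so $\rho=1-\alpha\xi$ and $\rho_*=1-\alpha L$. For $\alpha=1/(2L)$, Algorithm 1 has factor at most $1/2$ for every $b$ and every condition number. Gradient descent has factor $1-\xi/(2L)$ from almost every start.

### B. Five Tasks in the Plane

Place the optima at the vertices of a regular pentagon and transfer along its sides. Give each $H_i$ eigenvectors at $\pm45^\circ$ from the inward bisector, and let all ten eigenvalues be distinct.

The sides leave each vertex at $\pm54^\circ$ from the bisector. Each of these eigenvectors therefore makes angles of $9^\circ$ and $99^\circ$ with the sides, and the two inner products have opposite signs. No eigenvector is blocked. Algorithm 1 converges superlinearly with nonnegative symmetric coefficients, and this persists under small changes of the Hessians and the optima.

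### C. Randomly Placed Optima

Fix the shapes of the objectives, with $A$ having simple eigenvalues. Translate the objectives so that the optima are independent samples from one density, and use the complete graph.

Each eigenline of $A$ is given by a task $i$ and an eigenvector $v$ of $H_i$. It contains a blocked vector exactly when $\langle v,\theta_i^*\rangle$ is the smallest or the largest of the $T$ numbers $\langle v,\theta_j^*\rangle$. This has probability $2/T$. With a union bound, we obtain the following.

1) With symmetric transfer, $\rho_*<\rho$ with probability exactly $1-2/T$. For $k<dT$, with probability at least $1-2k/T$, $\rho_*$ is at most the $(k+1)$-th largest eigenvalue of $A$. For $T=2$ we have $\rho_*=\rho$, but Theorem 4(c) applies almost surely for small $\alpha$ and $\beta$.

2) With asymmetric transfer, each task converges superlinearly with probability at least $1-2d/T$.

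3) Suppose that the density is an isotropic Gaussian and that no eigenvector of any $H_i$ has a zero coordinate. The coordinates of $\theta_j^*-\theta_i^*$ have independent uniform signs, so an eigenline is blocked in the sense of Corollary 1(a) with probability at most $2^{1-d}$. Feature-wise transfer therefore makes all tasks converge superlinearly with probability at least $1-dT2^{1-d}$.

## VI. Conclusion

For smooth, strongly convex, twice differentiable tasks, feedback transfer gives MTGD a convergence factor of at most $\rho_*$, regardless of the distance between the optima. For generic tasks, $\alpha<1/L$ and sufficiently weak transfer, this is the best worst-case factor. The sign test (6) thus decides, in that setting, whether transfer can improve on the rate of gradient descent from every initial point.

As in [3], the comparison is with gradient descent at the same step size, and no advantage over single task quasi-Newton methods is claimed. The results are asymptotic. The epochs of Algorithm 1 grow very slowly, and we have not bounded the time before its rate takes effect. It remains open whether large transfers can beat $\rho_*$ on nonseparable generic tasks, and whether similar gains hold for evolution strategies with finite populations.
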